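# A short proof of the near-gathering theorem for energy-constrained mobile agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

In near-gathering, $k$ agents with bounded travel distances are to be brought close together in an undirected edge-weighted graph. Bärtschi et al. proved that (i) the radius of the final configuration can be minimized in polynomial time, (ii) its diameter can be approximated within $2$ and, unless P = NP, within no smaller factor, and (iii) its average distance can be approximated within $2(1-\frac1k)$ but has no FPTAS, unless P = NP.

We give a short, self-contained proof of all three statements, both when agents must stop on nodes and when they may stop inside edges. The algorithms rest on one observation about linear functions on an edge. The lower bounds use a graph with one star per clause. No step transforms a solution into a normal form. A product of the same graph also strengthens the known hardness of additive approximation of the diameter when stops inside edges are allowed.

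*Keywords:* mobile agents, energy budgets, gathering, approximation algorithms, hardness of approximation

## 1. Introduction

Agents that run on batteries may be unable to meet, because no point of the network is within reach of all of them. One can still ask how close together they can get. Bärtschi, Bampas, Chalopin, Das, Karousatou and Mihalák [1] studied this question for three measures of closeness.

**Near-Gathering.** Each agent has a set of reachable positions, and a central planner selects one position from each set. If agents may stop inside edges, these sets are infinite. Much of the work in [1] goes into showing that agents and centers can be shifted to special points at no cost. We show that these shifting arguments can all be avoided.

**The Model.** Let $G=(V,E,\omega)$ be a connected undirected graph with positive rational edge weights. An edge $e$ is a closed segment of length $\omega(e)$, and a *point* is a node or an interior point of an edge. We write $d$ for the shortest-path distance between points. There are $k\ge2$ agents. Agent $i$ starts at a node $p_i$ and has a rational budget $b_i>0$. Its set of permitted final positions is

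$$R_i=\{x: d(p_i,x)\le b_i\},$$

where $x$ ranges over all nodes (*node stops*) or over all points (*arbitrary stops*).

**Definition 1** (Near-Gathering [1]). A *configuration* is a tuple $\mathbf C=(c_1,\dots,c_k)\in R_1\times\dots\times R_k$. The three problems ask for a configuration minimizing:

- MinBall: $Radius(\mathbf C,x)=\max_i d(x,c_i)$, where the center $x$ is also to be chosen, either among the nodes or among all points;
- MinDiam: $Diam(\mathbf C)=\max_{i,j}d(c_i,c_j)$;
- MinSum: $Sum(\mathbf C)=\sum_i\sum_j d(c_i,c_j)$.

**Related Work.** The results of Sections 2–4 are due to [1]. So is the approach of sending every agent as close as possible to a common point and then applying the triangle inequality. We know of no other proof that covers arbitrary stops.

Selecting nearby representatives from *finite* sets is an older topic. Arkin and Hassin [2] and Lappas, Liu and Terzi [3] studied the diameter. Kargar and An [4] and Felzenszwalb [5] gave $2$-approximations for the sum of distances. The averaging argument behind the ratio $2(1-\frac1k)$ goes back to Gusfield's center-star method [6]. Bilò et al. [7] proved that it is NP-hard to move pebbles onto a clique with the least maximum movement, which corresponds to attaining diameter at most $1$ with node stops in an unweighted graph.

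Keeping complementary literals far apart is a familiar way to prove hardness of such finite problems. Our graph is Karp's graph for reducing satisfiability to Clique [8], with one starting node added per clause. Cutting edges where distance functions cross is Hakimi's method for finding absolute centers [9], and the midpoint argument on trees is classical [10]. Apart from shortest-path computation, the only result we use without proof is the NP-completeness of 3Sat with three distinct literals per clause [11].

**Our Contribution and Paper Organization.** We reprove the main result of [1] in full. For both node stops and arbitrary stops:

1. MinBall is solvable in polynomial time, for both kinds of centers (Section 2).
2. MinDiam has a polynomial-time $2$-approximation that is exact on trees. Unless P = NP, no smaller ratio is achievable in polynomial time, even with unit weights and unit budgets (Section 3).
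3. MinSum has a polynomial-time $2(1-\frac1k)$-approximation and, unless P = NP, no FPTAS (Section 4).

The proof is simpler in two respects.

For the algorithms, we minimize a function of a single point and compare its minimum with its values at the positions of an *arbitrary* optimal configuration. We therefore need no information about where optimal agents stop. Our Lemma 1 replaces the spheres, the midpoint sets and the three exchange arguments of [1, Lemmas 1, 2, 3 and 5].

For the lower bounds, a formula with $n$ variables and $m$ clauses gives a graph with $4m$ nodes, one kind of agent and two kinds of edges. The graph in [1] has $3n+9m$ nodes, two kinds of agents and five kinds of edges. We read an agent's choice from the *edge* on which it stands, and contradictory choices are entire edges at distance at least $2$ from each other. Stops inside edges thus need no separate treatment, and the fourth exchange argument [1, Lemma 4] disappears.

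Section 5 concerns additive approximation and is not needed for the statements above.

## 2. Preliminaries and Minimizing the Radius

**Preliminaries.** For a point $x$, let

$$f_i(x)=\min_{c\in R_i}d(x,c),\qquad F(x)=\max_i f_i(x),\qquad S(x)=\sum_i f_i(x).$$

Let $\mathbf C^x$ be a configuration that puts each agent $i$ at distance $f_i(x)$ from $x$. It can be computed in polynomial time. With node stops, we inspect all nodes of $R_i$. With arbitrary stops, agent $i$ follows a shortest path towards $x$ until it arrives or exhausts its budget. This is best possible by the triangle inequality, so in this case $f_i(x)=\max\{0,\,d(p_i,x)-b_i\}$.

**Lemma 1.** *In polynomial time, the edges can be cut into segments on each of which $f_1,\dots,f_k$, $F$ and $S$ are linear. In particular, $F$ and $S$ attain their minima over all points on the set $X\supseteq V$ of segment endpoints.*

*Proof.* Let $x$ lie at position $t\in[0,w]$, measured from $u$, on an edge $\{u,v\}$ of length $w$. Every node $z$ satisfies $d(z,x)=\min\{d(z,u)+t,\ d(z,v)+w-t\}$. Hence

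$$f_i(x)=\max\{0,\ \min\{\alpha_i+t,\ \beta_i-t\}\},$$

where $(\alpha_i,\beta_i)$ is $(f_i(u),\,f_i(v)+w)$ for node stops and $(d(p_i,u)-b_i,\ d(p_i,v)+w-b_i)$ for arbitrary stops.

Cut the edge at the $O(k^2)$ positions where two non-parallel lines among the $2k+1$ lines $0$, $\alpha_i+t$, $\beta_i-t$ meet. On each resulting segment the order of the lines is fixed. So each $f_i$, and also $F$, coincides there with one of the lines, and $S$ is a sum of lines. □

One algorithm serves for all three problems.

> **Algorithm 1.** Compute $X$. Choose $x\in X$ minimizing $F$ (for MinBall and MinDiam) or $S$ (for MinSum). Return $\mathbf C^x$ and $x$. For MinBall with node centers, use $V$ in place of $X$. Ties are broken arbitrarily.

By Lemma 1, the algorithm runs in polynomial time.

**Theorem 1** (MinBall). *Algorithm 1 solves* MinBall *exactly, for both kinds of stops and both kinds of centers.*

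*Proof.* For a fixed center $x$, the least possible radius is $F(x)$, and $\mathbf C^x$ attains it. The algorithm minimizes $F$ over all permitted centers, directly for node centers and by Lemma 1 otherwise. □

## 3. Minimizing the Diameter

We begin with the upper bound.

**Theorem 2** (MinDiam, 2-apx). *For both kinds of stops, Algorithm 1 is a $2$-approximation for* MinDiam*. It is exact when $G$ is a tree.*

*Proof.* Let $\mathbf O=(o_1,\dots,o_k)$ be optimal, with diameter $D$. Since $x$ minimizes $F$ and $o_j\in R_j$, every point $y$ satisfies

$$Diam(\mathbf C^x)\le 2F(x)\le 2F(y)\le 2\max_j d(y,o_j). \tag{1}$$

Taking $y=o_1$ gives $Diam(\mathbf C^x)\le2D$.

In a tree, number the agents so that $d(o_1,o_2)=D$, and let $y$ be the midpoint of the path from $o_1$ to $o_2$. For every $j$, the paths from $o_j$ to $o_1$ and to $o_2$ together cover this path, so one of them contains $y$. Thus $d(o_j,y)+D/2\le D$, and (1) gives $Diam(\mathbf C^x)\le D$. □

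The following theorem excludes, in particular, a ratio of $2-o(1)$.

**Theorem 3** (MinDiam, hardness). *Unless P = NP, no deterministic polynomial-time algorithm approximates* MinDiam *within a ratio smaller than $2$, even if the ratio may depend on the instance. This holds for both kinds of stops, already when all weights and budgets equal $1$.*

**Reduction.** Let $\phi=K_1\wedge\dots\wedge K_m$, with $m\ge2$, have three distinct literals in each clause.

- For each clause $K_i$, take a star with center $p_i$ and three leaves, labelled by the literals of $K_i$. Call its edges *spokes*.
- Join two leaves of different stars by an edge, called a *link*, unless their labels are complementary.

The graph is connected. Give all edges weight $1$ and put an agent with budget $1$ on each $p_i$, so that $k=m$.

**Lemma 2.** *For both kinds of stops:*

*(a) In every configuration, any two agents are at distance at least $1$.*

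*(b) If $\phi$ is satisfiable, then in some configuration any two agents are at distance exactly $1$.*

*(c) If $\phi$ is unsatisfiable, then in every configuration some two agents are at distance at least $2$.*

*Proof.* (a) No agent can leave its star, and a path between different stars traverses a link.

(b) Fix a satisfying assignment and move each agent to a leaf with a true label. True literals are never complementary, so these leaves are pairwise linked.

(c) For each agent, choose a spoke containing its position. The leaves of these spokes select one literal from every clause. Two selected literals are complementary, since otherwise setting all of them to true would satisfy $\phi$.

The two corresponding spokes are disjoint. Moreover, no edge joins them, because their leaves are not linked and a center is adjacent only to its own leaves. A path between the two agents must pass from an endpoint of one spoke to an endpoint of the other, so its length is at least $2$. □

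*Proof of Theorem 3.* By Lemma 2(b) and (c), an algorithm with ratio smaller than $2$ returns a configuration of diameter less than $2$ if and only if $\phi$ is satisfiable. □

## 4. Minimizing the Average Distance

The same algorithm and the same reduction handle MinSum.

**Theorem 4** (MinSum, $2(1-\frac1k)$-apx). *For both kinds of stops, Algorithm 1 is a $2(1-\frac1k)$-approximation for* MinSum*. With worst-case tie-breaking, this ratio is attained for every $k\ge2$.*

*Proof.* (Upper bound.) Let $\mathbf O$ be optimal. Since $x$ minimizes $S$ over all points and $o_j\in R_j$,

$$k\,S(x)\le\sum_i S(o_i)\le\sum_i\sum_j d(o_i,o_j)=Sum(\mathbf O).$$

The triangle inequality through $x$, summed over ordered pairs, gives

$$Sum(\mathbf C^x)\le\sum_{i\ne j}\big(f_i(x)+f_j(x)\big)=2(k-1)\,S(x)\le2\left(1-\tfrac1k\right)Sum(\mathbf O).$$

(Tightness.) For our algorithm, a subgraph of the example in [1] suffices. Take a clique $u_1,\dots,u_k$ and join each $p_i$ to $u_i$. For $i\ge2$, add a node $v_i$ adjacent to $p_i$ and $u_1$. All weights and budgets are $1$. The agents are confined to disjoint stars, so $(u_1,\dots,u_k)$ is optimal, with value $k(k-1)$.

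A point in a star has $k-1$ of its values $f_i$ at least $1$. A point between two stars has two values with sum at least $1$, and each of the others is at least $1$. Thus $S\ge k-1=S(u_1)$. The algorithm may therefore choose $x=u_1$ and $\mathbf C^x=(u_1,v_2,\dots,v_k)$, whose value is

$$2(k-1)+2(k-1)(k-2)=2\left(1-\tfrac1k\right)k(k-1).\qquad\square$$

**Theorem 5** (MinSum, hardness). *Unless P = NP,* MinSum *has no FPTAS, for either kind of stops.*

*Proof.* Run an FPTAS with $\varepsilon=1/k^2$ on the instance of Lemma 2. If $\phi$ is satisfiable, then by (b) the returned value is at most $(1+\varepsilon)k(k-1)<k(k-1)+1$. Otherwise, by (a) and (c), it is at least $k(k-1)+2$. This decides 3Sat in polynomial time. □

## 5. Additive Approximation and Conclusion

The proof of the main result is now complete. We close by applying the same two tools to additive approximation of MinDiam.

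Put $b=\max_i b_i$. Leaving all agents in place has additive error at most $2b$. Unless P = NP, [1, Theorem 8] rules out errors below $2b$ for node stops and below $\frac43b$ for arbitrary stops. That paper asks whether one can get below $2b$ with arbitrary stops. We recover the first bound and raise the constant $\frac43$ to any constant below $2$. We then show that arbitrary stops do permit a saving that vanishes as $k$ grows.

**Theorem 6.** *Fix $\varepsilon>0$. Unless P = NP, no deterministic polynomial-time algorithm for* MinDiam *guarantees additive error less than $2b$ with node stops, or at most $(2-\varepsilon)b$ with arbitrary stops. This holds already with uniform budgets $b$ and edge weights in $\{b,2b\}$.*

*Proof.* By scaling, let $b=1$. Fix an integer $r\ge2$ with $1/r<\varepsilon$, and let $\phi$ be as in Section 3. For each tuple $a\in\{1,\dots,m\}^r$, take a star with an agent on its center and one leaf for each label in $K_{a_1}\times\dots\times K_{a_r}$. Link two leaves of different stars unless their labels are complementary in some coordinate. Spokes have weight $1$ and links have weight $2$. The graph is connected and has polynomial size.

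If $\phi$ is satisfiable, moving every agent to a leaf labelled only by true literals gives diameter $2$.

Suppose that $\phi$ is unsatisfiable, and consider any configuration. For each agent $a$, choose a spoke containing it, and let $t_a\in[0,1]$ be the agent's distance from its center. Put $I_s=[\frac{s-1}r,\frac sr]$ for $1\le s\le r$.

We claim that for some $s$, every clause index occurs as $a_s$ for an agent with $t_a\in I_s$. Otherwise, choose a missing index $i_s$ for each $s$. The agent $a=(i_1,\dots,i_r)$ would then have $t_a$ in none of the intervals, which is impossible.

For this $s$, take one such agent per clause. The $s$-th coordinates of the labels on their spokes select a literal from every clause, so two of these literals are complementary. We obtain agents $a\neq a'$ with $t_a,t_{a'}\in I_s$ whose chosen leaves $u,u'$ are not linked.

A path between these agents that uses two or more links has length at least $4$. If it uses only one link, that link is not $\{u,u'\}$. By symmetry, assume that the path exits the star of $a$ at a leaf other than $u$. Its length is then at least

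$$(t_a+1)+2+(1-t_{a'})\ \ge\ 4-\tfrac1r .$$

With node stops, $t_a,t_{a'}\in\{0,1\}\cap I_s$ forces $t_a=t_{a'}$, so the length is at least $4$.

It is thus NP-hard to distinguish optimum at most $2$ from optimum at least $4$ for node stops, and from optimum greater than $4-\varepsilon$ for arbitrary stops. □

**Theorem 7.** *With arbitrary stops,* MinDiam *can be approximated in polynomial time with additive error at most $(2-\frac1{k-1})b$.*

*Proof.* Let $\mathbf O$ be optimal, with diameter $D$. For each $j$, choose $q_j\in X\cap R_j$ minimizing $F$. We claim that $F(q_j)\le F(o_j)\le D$. This is clear if $o_j\in X$. Otherwise $o_j$ is interior to a segment of Lemma 1. There $f_j$ is linear, nonnegative and zero at $o_j$, so both endpoints lie in $R_j$. At one of them $F$ is at most $F(o_j)$, which proves the claim. It follows that $d(p_i,q_j)\le b+D$ for all $i,j$.

Let $t_j=\frac{j-1}{k-1}b$. Move agent $j$ along a shortest path towards $q_j$ for distance $\min\{t_j,d(p_j,q_j)\}$, and call its position $c_j$. Since $d(p_j,q_j)\le b_j\le b$, this is feasible, and we have $d(p_j,c_j)\le t_j$ and $d(c_j,q_j)\le b-t_j$. For $i<j$, the route through $p_i$ and $q_j$ gives

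$$d(c_i,c_j)\le t_i+(b+D)+(b-t_j)\le D+\left(2-\tfrac1{k-1}\right)b.\qquad\square$$

The other question raised in [1] about these objectives, the exact approximability of MinSum, is not addressed here.
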